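# The Noise Limits of KL-Robust REBEL: A Critical Radius for Thurstone Rewards and an Exact Error Floor for Bradley–Terry Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** DRO-REBEL (Sahu and Wells, 2025) aligns a language model by distributionally robust regression on noisy reward differences. For a Kullback–Leibler (KL) ambiguity set and bounded noise, its authors bound the squared parameter error by $\widetilde O(d/n)$, the same order as without robustness. We determine how far this rate extends beyond bounded noise. For a realizable linear reward and arbitrary symmetric unbounded noise, we give necessary and sufficient conditions for consistency and for the parametric rate. With Gaussian (Thurstone) noise, the parametric rate holds exactly when the radius satisfies $\varepsilon<(1-\log2)/2\approx0.153$, whatever the noise variance. Above this radius the error has a stable limit law, and the exponent of the rate tends to zero as $\varepsilon$ grows. With logistic (Bradley–Terry) noise, the estimator is inconsistent at every radius. For Gaussian features, its squared prediction error then converges to exactly $\varepsilon/(1+\varepsilon)$ whenever $d\to\infty$ and $d/n\to0$. In fixed dimension, the $\chi^2$ variant keeps the parametric rate under both noise models.

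## 1 Introduction

REBEL (Gao et al., 2024) updates a policy by regressing differences of log-probabilities onto differences of rewards. Sahu and Wells (2025) replace this regression by its worst case over an ambiguity set of fixed radius $\varepsilon$. For the KL ball they state a "slow" bound $\widetilde O(\sqrt{d/n})$ and a "fast" bound $\widetilde O(d/n)$ on the squared parameter error. They conclude that robustness costs no statistical efficiency.

Their data model allows arbitrary mean-zero noise in the observed reward difference, but both bounds require a bounded loss. This excludes the two classical models of noisy comparison. Thurstone's model has Gaussian noise, and the Bradley–Terry model, on which most of reinforcement learning from human feedback (RLHF) is built, has logistic noise. For ordinary least squares, boundedness is only a convenience, since finite variance already gives the parametric rate. This leads to the following question.

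> *For which reward noise does KL-DRO-REBEL keep its fast rate? What is its error under the Thurstone and Bradley–Terry models?*

**Our contributions.**

1. **Exact conditions on the noise.** For symmetric unbounded noise, KL-DRO-REBEL is consistent if and only if the noise has exponential moments of every order. It has the parametric rate if and only if an explicit tilted score has finite variance (Theorem 3.1). No regularity of the tails is assumed.
2. **A critical radius for Thurstone rewards.** We find the limit law at every radius, with a transition at $\varepsilon_c=(1-\log 2)/2$ (Theorem 3.2). Above $\varepsilon_c$, no other estimator of the robust parameter has a better rate uniformly over nearby noise laws (Proposition 3.3).
3. **An exact error floor for Bradley–Terry rewards.** In fixed dimension the error converges in law to a nonzero random vector (Theorem 4.1). In growing dimension with Gaussian features, the squared prediction error converges to $\varepsilon/(1+\varepsilon)$, however quickly $n/d$ grows (Theorem 4.2).

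The table summarizes the fixed-dimensional rates. Here $s>1$ solves $s-1-\log s=2\varepsilon$.

| Noise | Radius | Order of squared error, KL-DRO-REBEL | REBEL |
|---|---|---|---|
| Gaussian | $\varepsilon<\varepsilon_c$ | $1/n$ | $1/n$ |
| Gaussian | $\varepsilon=\varepsilon_c$ | $(\log n)^{3/2}/n$ | $1/n$ |
| Gaussian | $\varepsilon>\varepsilon_c$ | $(\log n)^{1/s}\,n^{-2/s}$ | $1/n$ |
| Logistic | every $\varepsilon>0$ | $1$ | $1/n$ |

### 1.1 Related Work

**Rates for distributionally robust optimization (DRO):** The closest results are Theorem 5.2 of Sahu and Wells (2025) and the KL-robust DPO bound of Xu et al. (2025). Both assume bounded losses. Li (2026) gives upper and lower sample complexity bounds for the robust expectation of a bounded variable, in the worst case over distributions. Duchi and Namkoong (2021) prove minimax rates and asymptotic normality for Cressie–Read balls of order greater than one. Their Example 2 shows that the robust and true parameters coincide in well-specified regression with symmetric unimodal noise, and sets aside the efficiency of the plug-in estimator. We settle that question for the KL ball. Our limit theorems concern fixed, standard noise laws.

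**KL balls and unbounded losses:** It is well known that the population KL-robust risk is finite only if the loss has an exponential moment (Duchi and Namkoong, 2021; see also Deo, 2025). This does not determine the behavior of the empirical minimizer. With Gaussian noise the population risk is finite, yet the fast rate can fail. With tails $e^{-|x|^{3/2}}$ the population risk is infinite, yet Theorem 3.1 gives consistency.

**Estimators dominated by extremes:** Stable limits and condensation for exponential weights are familiar from the random energy model (Derrida, 1981; Ruelle, 1987; Ben Arous et al., 2005), and we borrow that picture. Our radius $\varepsilon_c$ is the point at which Gaussian importance weights acquire infinite variance, a standard concern in importance sampling (Geweke, 1989). Related phenomena include the loss of the root-$n$ rate for misspecified empirical likelihood (Schennach, 2007) and Knight's Poisson limits for $L_\infty$ regression. In our problem the temperature is set by the data, and the learner moves the energies.

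**High-dimensional M-estimation:** Theorem 4.2 uses the convex Gaussian min-max theorem, following the reduction of Thrampoulidis et al. (2014). Aolaritei et al. (2022) apply this method to Wasserstein DRO. It is usually used when $d/n$ has a positive limit, whereas our error stays positive as $d/n\to0$.

## 2 Preliminaries

### 2.1 Notations

We write $P_n$ for an average over $i\le n$, $\|\cdot\|$ for the Euclidean norm, $\|u\|_\Sigma^2=u^\top\Sigma u$, and $\Rightarrow$ for convergence in law. "With high probability" means with probability tending to one. Constants may depend on $\varepsilon$ and on the fixed laws involved, but never on $n$. The points of a unit-rate Poisson process on $(0,\infty)$ are $\Gamma_1<\Gamma_2<\cdots$.

### 2.2 KL-DRO-REBEL

Fix a round and its log-linear policy $\pi_{\theta_t}(a\mid x)\propto\exp(\theta_t^\top\psi(x,a))$. A sample consists of a prompt $x$, two independent responses $a^1,a^2\sim\pi_{\theta_t}(\cdot\mid x)$, and an observed reward difference $\Delta r$. Put
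$$X=\psi(x,a^1)-\psi(x,a^2),\qquad \Sigma=\mathbb E XX^\top .$$
The law of $X$ is symmetric. We let $W_1,W_2,\dots$ be independent copies of $X$, independent of $(\Gamma_j)$.

With step size $\eta$, the REBEL loss is $(\eta^{-1}(\theta-\theta_t)^\top X-\Delta r)^2$. If $\Delta r=\omega^\top X+\xi$, the exact mirror-descent update is $\theta^\star=\theta_t+\eta\omega$. In the coordinate $u=(\theta-\theta^\star)/\eta$, the loss becomes $(\xi-X^\top u)^2$.

For $\varepsilon>0$, let $\mathcal Q_n$ be the set of probability vectors $q$ with $\sum_iq_i\log(nq_i)\le\varepsilon$. Given $n$ independent samples, define
$$R(r)=\max_{q\in\mathcal Q_n}\sum_iq_ir_i^2,\qquad \mathcal L_n(u)=R\big((\xi_i-X_i^\top u)_{i\le n}\big).$$
The KL-DRO-REBEL update is $\hat\theta=\theta^\star+\eta\hat u$, where $\hat u$ is any measurable choice of minimizer of $\mathcal L_n$ over $\mathbb R^d$. A minimizer exists because $\sqrt R$ is a norm.

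### 2.3 Random Utility Models

Suppose each response receives its true reward plus independent noise. Gaussian response noise makes $\xi$ Gaussian, which we call *Thurstone noise*. Standard Gumbel response noise gives $\xi$ the logistic density $e^{-x}/(1+e^{-x})^2$, which we call *Bradley–Terry noise*. In that case the sign of $\Delta r$ follows exactly the Bradley–Terry model (see Yellott, 1977). Multiplying $\xi$ by a constant multiplies $\hat u$ by the same constant, so we use unit scale throughout.

## 3 Theoretical Results

**Assumption 3.1 (Realizable reward, symmetric noise).** We have $\Delta r=\omega^\top X+\xi$, where $\xi$ is symmetric, independent of $X$, and has unbounded support.

*Remark (The target).* Restricting the adversary to reweightings that depend only on $|\xi|$ shows that the population robust risk satisfies $\mathcal L(u)\ge\mathcal L(0)+\|u\|_\Sigma^2$. So $\theta^\star$ is the unique population robust minimizer whenever $\mathcal L(0)$ is finite. In particular, it is the unique minimizer under every symmetric truncation of the noise.

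**Assumption 3.2 (Fixed bounded features).** The law of $X$ does not depend on $n$, $\|X\|\le2$, and $\Sigma\succ0$.

*Remark (Coverage and constraints).* Every design satisfying the feature and coverage assumptions of Sahu and Wells satisfies Assumption 3.2. They minimize over a ball $\Theta$. By convexity, a minimizer over $\Theta$ is an unconstrained minimizer if $\Theta$ contains one, and otherwise it lies on the boundary. So if $\theta^\star$ is interior to $\Theta$, Theorems 3.1 and 3.2 hold unchanged for the constrained estimator.

### 3.1 When the "Fast Rate" Holds

For $\tau\ge0$, define the following quantities wherever they are finite:
$$\rho_\tau(x)=xe^{\tau x^2},\qquad Z(\tau)=\mathbb Ee^{\tau\xi^2},\qquad K(\tau)=\frac{\tau\,\mathbb E[\xi^2e^{\tau\xi^2}]}{Z(\tau)}-\log Z(\tau).$$
Thus $K(\tau)$ is the divergence spent by tilting the noise by $e^{\tau\xi^2}$.

**Theorem 3.1 (Exact conditions on the noise).** *Let Assumptions 3.1 and 3.2 hold, and fix $\varepsilon>0$.*

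*(a) $\hat u\to0$ in probability if and only if $\mathbb Ee^{t|\xi|}<\infty$ for every $t>0$.*

*(b) $\sqrt n\,\hat u=O_P(1)$ if and only if some $\tau>0$ satisfies $\mathbb E\rho_\tau(\xi)^2<\infty$ and $K(\tau)=\varepsilon$. In that case*
$$\sqrt n\,\hat u\Rightarrow N\Big(0,\ \frac{\mathbb E\rho_\tau(\xi)^2}{(\mathbb E\rho_\tau'(\xi))^2}\,\Sigma^{-1}\Big).$$

*Proof sketch.* Exponential moments prevent the adversary from building a large gradient out of the tails, which gives consistency. Linearizing the estimating equation then gives the limit law. For the converses, we bound $\|\hat u\|$ from below using the gradient at zero, which is a sum with independent random signs. If an exponential moment is infinite, we find sample sizes at which a single observation contributes a constant to this gradient. The full proof is in Appendix B. ∎

### 3.2 A Critical Radius for Thurstone Noise

**Theorem 3.2 (Estimation error under Thurstone noise).** *Let Assumptions 3.1 and 3.2 hold with $\xi\sim N(0,1)$. Let $s>1$ solve $s-1-\log s=2\varepsilon$, so that $s=2$ corresponds to $\varepsilon_c=(1-\log2)/2$.*

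*(a) If $\varepsilon<\varepsilon_c$, then $\sqrt n\,\hat u\Rightarrow N\big(0,(s(2-s))^{-3/2}\Sigma^{-1}\big)$.*

*(b) If $\varepsilon=\varepsilon_c$, then $\sqrt n\,(\log n)^{-3/4}\hat u\Rightarrow N\big(0,(6\sqrt\pi)^{-1}\Sigma^{-1}\big)$.*

*(c) If $\varepsilon>\varepsilon_c$, then, with $c_s=\sqrt2\,s^{-3/2}\pi^{-(1-1/s)/2}$,*
$$\Big(\frac n{\sqrt{\log n}}\Big)^{1/s}\hat u\ \Rightarrow\ c_s\,\Sigma^{-1}\sum_{j\ge1}\Gamma_j^{-(1-1/s)}W_j .$$
*This limit is symmetric stable with index $s/(s-1)$, and it is almost surely nonzero.*

*Proof sketch.* The worst-case noise is $N(0,s)$. Its likelihood ratio has tail index $s/(s-1)$, so the score has infinite variance once $s\ge2$. Estimating the dual variable perturbs the score by a polynomially smaller amount, and the limit is that of an i.i.d. sum. See Appendix C. ∎

For $\varepsilon>(3-\log4)/2\approx0.807$ we have $s>4$, and even the "slow" rate $\widetilde O(n^{-1/2})$ for the squared error fails.

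A learner who knows that the noise is symmetric can use ordinary least squares. Without that knowledge, the slowdown is unavoidable. Let $\mathcal P$ be the set of laws of $(X,\xi)$ whose density relative to the Thurstone law lies in $[1/2,2]$, and which satisfy the conditions $\mathbb E[\xi\mid X]=\mathbb E[\xi^3\mid X]=0$ used by Sahu and Wells. Let $u(P)$ minimize the population KL-robust risk under $P$.

**Proposition 3.3 (Lower bound for all estimators).** *Let Assumption 3.2 hold and let $\varepsilon>\varepsilon_c$. There is $c>0$ such that, for all large $n$, every estimator $\tilde u$ based on $n$ samples of $(X,\xi)$ satisfies*
$$\sup_{P\in\mathcal P}P\Big(\|\tilde u-u(P)\|\ge c\,\big(\sqrt{\log n}/n\big)^{1/s}\Big)\ge\frac14 .$$

The proof is in Appendix C.

## 4 Error Floors under Bradley–Terry Noise

Logistic noise fails the condition in Theorem 3.1(a). We now find the limiting error, first in fixed dimension.

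**Theorem 4.1 (Limit law in fixed dimension).** *Let Assumptions 3.1 and 3.2 hold with logistic $\xi$. For every $\varepsilon>0$,*
$$\hat u\ \Rightarrow\ U:=\operatorname*{arg\,min}_{u\in\mathbb R^d}\Big\{\|u\|_\Sigma^2+\varepsilon\log\sum_{j\ge1}\Gamma_j^{-2}e^{-2W_j^\top u}\Big\},$$
*and $U\ne0$ almost surely.*

In growing dimension, the size of the error becomes deterministic.

**Theorem 4.2 (Exact error floor).** *Let Assumption 3.1 hold with logistic $\xi$, and let $X\sim N(0,\Sigma)$ for any $\Sigma\succ0$. If $d\to\infty$ and $d/n\to0$, then for every $\varepsilon>0$,*
$$\frac{\|\hat\theta-\theta^\star\|_\Sigma^2}{\eta^2}=\|\hat u\|_\Sigma^2\ \longrightarrow\ \frac{\varepsilon}{1+\varepsilon}\qquad\text{in probability.}$$

*Proof sketch for both theorems.* Put $H=\log(n/d)$. The adversary leaves most weights almost unchanged, and moves mass about $\varepsilon/H$ onto the largest residuals, which have size about $H$. These residuals therefore pull on the estimate with a total force of order $\varepsilon$, however large $n$ is. Lemma D.1 makes this precise:
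$$R(r)=\text{constant}+P_nr^2+\varepsilon\log\sum_ie^{2|r_i|}+o(1).$$
In fixed dimension, the last sum has a Poisson limit after rescaling. In growing dimension, Gaussian comparison reduces the problem to one in $\alpha=\|u\|_\Sigma$. Matching primal and dual solutions show that its objective is $(1+\varepsilon)\alpha^2-\varepsilon\log\alpha^2$, up to a constant. The full proofs are in Appendix D. ∎

Changing the divergence removes these failures. The next statement is in the spirit of the limit theorem of Duchi and Namkoong (2021), and Appendix E gives a direct proof.

**Proposition 4.3 (The $\chi^2$ ball).** *Let Assumptions 3.1 and 3.2 hold, with $\mathbb E\xi^6<\infty$. If $\mathcal Q_n$ is replaced by the ball $\{q:P_n(nq-1)^2\le\varepsilon\}$, then $\sqrt n\,\hat u=O_P(1)$ for every $\varepsilon>0$.*

**Discussion.** In the setting of Theorem 4.2, REBEL with $n_0$ samples has expected squared error $(\pi^2/3)\,d/(n_0-d-1)$. An arbitrarily large batch for KL-DRO-REBEL is therefore worth about $d\,(1+\pi^2(1+\varepsilon)/(3\varepsilon))$ samples for REBEL. In fixed dimension, even logistic regression on the signs of $\Delta r$ attains the parametric rate.

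The error also accumulates across rounds. For the log-linear policies $\pi_\theta=N(\theta,I_d)$ with $\psi(x,a)=a$, we have $X\sim N(0,2I_d)$ in every round. If minimizers of least norm are chosen, the errors of different rounds are independent and rotation invariant, hence asymptotically orthogonal. After a fixed number $T$ of rounds, the KL divergence between the learned and ideal policies converges to $\eta^2T\varepsilon/(4(1+\varepsilon))$.

Our results do not contradict the theorems of Sahu and Wells, but they constrain the bounded case too. Conditioning logistic noise on $|\xi|\le2\log n$ changes the law of the batch by at most $2/n$ in total variation. Theorem 4.1 thus remains true for this bounded noise, whose population robust minimizer is exactly $\theta^\star$. Hence, for any $\gamma>0$, no error bound $Cn^{-\gamma}$ can hold with $C$ polynomial in the noise bound.

## 5 Conclusion

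We characterized the symmetric unbounded noise laws under which KL-DRO-REBEL is consistent, and those under which it has the parametric rate. Thurstone noise permits that rate only below a universal radius. Bradley–Terry noise produces an error floor at every radius. The $\chi^2$ ball avoids both failures in fixed dimension, which gives a statistical reason to prefer it when rewards are noisy.

The results are asymptotic. The remainder in Lemma D.1 decays only as a power of $1/\log(n/d)$, so the limiting constants may be approached slowly. Like the theorems of Sahu and Wells, ours concern the exact robust minimizer and do not cover their fixed-temperature implementation. Whether the constant $\varepsilon/(1+\varepsilon)$ holds for non-Gaussian features remains open.

# Appendix

## A Auxiliary Technical Tools

**Lemma A.1 (Gibbs variational principle).** *For $q\in\mathcal Q_n$, $a\in\mathbb R^n$ and $\tau>0$,*
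$$\sum_iq_ia_i\le\frac{\varepsilon+\log P_ne^{\tau a}}{\tau}.\tag{A.1}$$
*Equality holds exactly when $q_i\propto e^{\tau a_i}$ and $q$ has divergence $\varepsilon$.*

As $\tau$ grows, the divergence of these exponential weights increases continuously from $0$ to $\log(n/N)$, where $N$ is the number of maximal entries of $a$. So if $N<ne^{-\varepsilon}$, the maximizer over $\mathcal Q_n$ is unique and has this form.

**Lemma A.2 (von Bahr and Esseen, 1965).** *For independent mean-zero real variables $Y_i$ and $1\le p\le2$, we have $\mathbb E|\sum_iY_i|^p\le2\sum_i\mathbb E|Y_i|^p$.*

**Lemma A.3 (Thrampoulidis et al., 2014, inequalities (16) and (21)).** *Let $\mathbf G\in\mathbb R^{n\times d}$, $g\in\mathbb R^n$ and $h\in\mathbb R^d$ have independent standard normal entries. Let $\mathcal S$ and $\mathcal K$ be compact, and let $F$ be continuous. Put*
$$\Phi=\min_{u\in\mathcal S}\max_{w\in\mathcal K}\big\{w^\top\mathbf Gu+F(u,w)\big\},\qquad \phi=\min_{u\in\mathcal S}\max_{w\in\mathcal K}\big\{\|u\|g^\top w+\|w\|h^\top u+F(u,w)\big\}.$$
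*Then $\Pr(\Phi<c)\le2\Pr(\phi\le c)$ for every $c$. If both sets are convex and $F$ is convex-concave, then also $\Pr(\Phi>c)\le2\Pr(\phi\ge c)$.*

We also use three standard facts.

**Subgradients.** If $q$ is a maximizer for the residuals $r_i=\xi_i-X_i^\top u$, then $-2\sum_iq_ir_iX_i$ is a subgradient of $\mathcal L_n$ at $u$. It is the gradient when $q$ is unique. Consequently, if
$$-\sum_iq_ir_iX_i^\top u>0\quad\text{whenever }\|u\|=\delta,\tag{A.2}$$
then every minimizer has norm at most $\delta$.

**Order statistics.** The vectors $\operatorname{sign}(\xi_i)X_i$, with $\operatorname{sign}(0)=1$, are independent copies of $X$ and are independent of the noise. Suppose $\xi$ has a positive density, and define $y(v)$ by $\Pr(|\xi|>y(v))=v$. By Rényi's representation, the pairs $(|\xi_i|,\operatorname{sign}(\xi_i)X_i)$, sorted by decreasing $|\xi_i|$, have the joint law of
$$\big(y(\Gamma_j/\Gamma_{n+1}),\,W_j\big)_{j\le n}.\tag{A.3}$$

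**Nondegeneracy.** For $a>1/2$, the sum $\sum_j\Gamma_j^{-a}W_j$ is almost surely nonzero. To see this, take the first $j$ with $W_j\ne0$, and condition on everything except $\Gamma_j$. Then $\Gamma_j$ is uniform on an interval, and at most one of its values makes the sum vanish.

## B Proof of Theorem 3.1

### B.1 Bounding the dual variable

**Lemma B.1.** *There are a constant $C_0$ and events $E_n$, depending only on the $|\xi_i|$ and holding almost surely for all large $n$, with the following property. On $E_n$, for every $\|u\|\le1$, the maximizer for $r_i=\xi_i-X_i^\top u$ is unique and equals*
$$q_i=\frac{e^{\tau r_i^2}}{nZ_n},\qquad\text{where }0<\tau\le C_0\text{ and }1\le Z_n\le C_0 .$$

*Proof.* Put $p=e^{-2\varepsilon}/4$. Choose $M$ with $\Pr(|\xi|>M-2)<p$, and put $p'=\frac12\Pr(|\xi|>M+3)>0$. Let $E_n$ be the event that the empirical frequencies of these two events are at most $p$ and at least $p'$, respectively.

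On $E_n$, the set $I=\{i:|r_i|>M\}$ is nonempty and has at most $pn<ne^{-\varepsilon}$ elements. So the maximizer has the stated form. Apply (A.1) with $a=\mathbf 1_I$ and parameter $\log(1/p)$ to get
$$q(I)\le\frac{\varepsilon+\log2}{\log(1/p)}=\frac12.$$
Therefore $p'e^{\tau(M+1)^2}\le Z_n\le2e^{\tau M^2}$. This bounds $\tau$, and then $Z_n$. ∎

### B.2 Sufficiency in part (a)

Fix $\delta\in(0,1]$. We verify (A.2) by splitting the sum according to whether $|\xi_i|\le A$. Here $A\ge2$ is a constant with $\Pr(|\xi|\le A)\ge1/2$.

Since $\xi$ is symmetric and $\rho_\tau'\ge1$,
$$-\mathbb E\big[\rho_\tau(\xi-X^\top u)X^\top u;\,|\xi|\le A\big]=\tfrac12\mathbb E\big[\big(\rho_\tau(\xi+X^\top u)-\rho_\tau(\xi-X^\top u)\big)X^\top u;\,|\xi|\le A\big]\ge\tfrac12\|u\|_\Sigma^2 .$$
The law of large numbers holds uniformly over $\tau\in[0,C_0]$ and $\|u\|=\delta$. So with high probability, the terms with $|\xi_i|\le A$ contribute at least $\lambda_{\min}(\Sigma)\delta^2/(4C_0)$.

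By (A.1), for any $t>0$ the remaining terms have total absolute value at most
$$4\sum_iq_i|\xi_i|\mathbf 1\{|\xi_i|>A\}\le\frac4t\Big(\varepsilon+\log P_ne^{t|\xi|\mathbf 1\{|\xi|>A\}}\Big).$$
Choose $t$ so that $4(\varepsilon+1)/t<\lambda_{\min}(\Sigma)\delta^2/(4C_0)$. Then choose $A$ so large that $\mathbb Ee^{t|\xi|\mathbf 1\{|\xi|>A\}}<e$. Now (A.2) holds with high probability. ∎

### B.3 Linearization, and sufficiency in part (b)

Put $S_n(\tau)=P_n[\rho_\tau(\xi)X]$.

**Lemma B.2.** *Suppose $K(\tau_*)=\varepsilon$. Suppose also that, for some $\bar p\in(1,2]$, we have $Z(p\tau_*)<\infty$ for all $p<\bar p$. Put $J=\mathbb E\rho_{\tau_*}'(\xi)$. Then*
$$\big(J\Sigma+o_P(1)\big)\hat u=S_n(\tau_*)+o_P(n^{1/\bar p-1}).$$

*Proof.* Section B.2 gives $\hat u\to0$. Choose $p_0\in(1,\bar p)$ and a compact neighborhood of $(\tau_*,0)$ on which $e^{\tau(\xi-X^\top u)^2}$ and its derivatives up to order two are dominated by a variable in $L^{p_0}$.

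Let $K_n(\tau,u)$ be the divergence of the weights proportional to $e^{\tau r_i^2}$. On this neighborhood, $K_n$ and its gradient converge uniformly to continuous limits. Moreover $K'(\tau_*)>0$, because it equals $\tau_*$ times the tilted variance of $\xi^2$. The parameter $\hat\tau$ of Lemma B.1 at $\hat u$ solves $K_n(\hat\tau,\hat u)=\varepsilon$, so monotonicity in $\tau$ gives $\hat\tau\to\tau_*$.

The first-order condition is $P_n[\rho_{\hat\tau}(\xi-X^\top\hat u)X]=0$. Integrating the derivative from $0$ to $\hat u$ and using the uniform law of large numbers gives
$$S_n(\hat\tau)=\big(J\Sigma+o_P(1)\big)\hat u .\tag{B.1}$$

It remains to replace $\hat\tau$ by $\tau_*$. Put $\gamma=1-1/p_0$. Both $S_n(\tau)$ and its derivative $S_n'(\tau)$ are averages of mean-zero terms. By Lemma A.2, their expected norms are $O(n^{-\gamma})$, uniformly near $\tau_*$. Integrating $\|S_n'\|$ shows that the supremum of $\|S_n\|$ near $\tau_*$ is $O_P(n^{-\gamma})$. Hence $\hat u=O_P(n^{-\gamma})$.

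Lemma A.2 also gives $K_n(\tau_*,0)-\varepsilon=O_P(n^{-\gamma})$. The mean value theorem then yields $\hat\tau-\tau_*=O_P(n^{-\gamma})$.

With high probability, therefore, $\hat\tau\in I_n=[\tau_*-n^{-\gamma/2},\tau_*+n^{-\gamma/2}]$. For each $p\in(1,\bar p)$ and all large $n$, the variables $\xi^3e^{\tau\xi^2}$ with $\tau\in I_n$ are uniformly bounded in $L^p$. Thus
$$\mathbb E\int_{I_n}\|S_n'(\tau)\|\,d\tau=O(n^{-\gamma/2+1/p-1}).$$
For $p$ close to $\bar p$, this is $o(n^{1/\bar p-1})$. Substituting in (B.1) proves the lemma. ∎

If $\mathbb E\rho_{\tau_*}(\xi)^2<\infty$, we may take $\bar p=2$. The central limit theorem then gives sufficiency in (b), with the stated limit.

### B.4 A lower bound on the error

For the rest of this appendix, $q$, $\tau$ and $Z_n$ are those of Lemma B.1 at $u=0$. Put
$$M_n=\max_i|\xi_i|,\qquad \sigma_n^2=\sum_iq_i^2\xi_i^2,\qquad \varrho_n=\min\{1,M_n/\log n\}.$$

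**Lemma B.3.** *There is $c>0$ such that, on $E_n$ and for large $n$,*
$$\Pr\big(\|\hat u\|\ge c\min\{\sigma_n,\varrho_n\}\ \big|\ |\xi_1|,\dots,|\xi_n|\big)\ge c .$$

*Proof.* We have $\tau M_n^2\le\log(nZ_n)\le2\log n$ and $\tau\sum_iq_i\xi_i^2=\varepsilon+\log Z_n=O(1)$. For $\|u\|\le\varrho_n$, the numbers
$$a_i=\tau\big((X_i^\top u)^2-2\xi_iX_i^\top u\big)$$
satisfy $|a_i|\le4C_0+8$. Hence $e^{a_i}\le1+a_i+Ca_i^2$. With $G=\sum_iq_i\xi_iX_i$, inequality (A.1) gives
$$\mathcal L_n(u)-\mathcal L_n(0)\le\frac1\tau\log\sum_iq_ie^{a_i}\le-2G^\top u+C_1\|u\|^2 .$$

Take $u$ in the direction of $G$, with length $\ell=\min\{\|G\|/C_1,\varrho_n\}$. This shows $\mathcal L_n(\hat u)\le\mathcal L_n(0)-\ell\|G\|$. Convexity gives $\mathcal L_n(\hat u)\ge\mathcal L_n(0)-2\|G\|\|\hat u\|$. Therefore $\|\hat u\|\ge\ell/2$.

Given the $|\xi_i|$, the first coordinate of $G$ is a sum of independent symmetric variables. It has variance $\Sigma_{11}\sigma_n^2$ and fourth moment at most $48\sigma_n^4$. The Paley–Zygmund inequality completes the proof. ∎

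### B.5 Necessity in part (b)

Suppose $\sqrt n\,\hat u=O_P(1)$. Since $\sqrt n\,\varrho_n\to\infty$, Lemma B.3 gives $n\sigma_n^2=O_P(1)$. So for some $A$, with probability at least $1/2$, we have $n\sigma_n^2\le A$ for infinitely many $n$.

Fix such a realization for which $E_n$ holds eventually and the empirical laws of the noise converge weakly. Along a subsequence, the parameters $\tau=\tau_n$ converge to some $\tau_*$, and
$$P_n\rho_{\tau_n}(\xi)^2=nZ_n^2\sigma_n^2\le AC_0^2 .$$
Truncating and passing to the limit gives $\mathbb E\rho_{\tau_*}(\xi)^2<\infty$.

Both $e^{\tau_nx^2}$ and $\tau_nx^2e^{\tau_nx^2}$ are at most $\rho_{\tau_n}(x)^2/x^2$. They are therefore uniformly integrable under these empirical laws. Passing to the limit in $K_n(\tau_n,0)=\varepsilon$ gives $K(\tau_*)=\varepsilon$, and in particular $\tau_*>0$. ∎

### B.6 Necessity in part (a)

Suppose some exponential moment is infinite. Put $V(x)=1-\log\Pr(|\xi|\ge x)$. Then there is $C_2$ such that $V(x)\le C_2x$ for arbitrarily large $x$.

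*Choosing the sample size.* For such an $x$, let $h$ maximize the upper semicontinuous function $t^{3/2}/V(t)$ on $[0,x]$, and put $L=V(h)$. Then $h^{3/2}/L\ge\sqrt x/C_2$. It follows that $h$ and $L$ tend to infinity with $x$, and that
$$L\le C_2h,\qquad \Pr(|\xi|\ge vh)\le e^{1-Lv^{3/2}}\quad(0\le v\le1).\tag{B.2}$$
Take $n=\lceil e^L\rceil$. Then $\Pr(M_n<h)\le e^{-e}<0.1$.

*The largest weight is at least of order $1/L$.* Fix a small $\delta>0$. Let $B$ be the event that $E_n$ holds, $M_n\ge h$, and $\max_iq_i\le\delta/L$. On $B$,
$$\tau M_n^2=\log\big(nZ_n\max_iq_i\big)\le L-b,\qquad b:=\log\frac{L}{2C_0\delta}.$$
Put $v_i=\min\{|\xi_i|/h,1\}$ and $g(x)=xe^x$. Since $Z_n\ge1$, on $B$ we have
$$\varepsilon\le P_ng(\tau\xi^2)\le P_ng\big((L-b)v^2\big).$$
By (B.2), the unconditional expectation of the right side is at most
$$e\int_0^12Lv(1+Lv^2)\exp\big((L-b)v^2-Lv^{3/2}\big)\,dv .$$
For large $L$ we have $0\le b\le L/64$. We split the integral in two.

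- On $[0,1/4]$, the exponent is at most $-Lv^{3/2}/2$. This part is $O(L^{-1/3})$.
- On $[1/4,1]$, the exponent is at most $-b-L(1-v)/32$. This part is $O(Le^{-b})=O(\delta)$.

By Markov's inequality, $\Pr(B)\le0.1$ when $\delta$ is small and $L$ is large.

*Conclusion.* With probability at least $1/2$, the event $E_n$ holds, $M_n\ge h$, and $\max_iq_i>\delta/L$. The largest weight sits on the largest $|\xi_i|$, so $\sigma_n\ge\delta h/L\ge\delta/C_2$. Also $\varrho_n\ge\min\{1,1/(2C_2)\}$. By Lemma B.3, $\hat u$ does not tend to zero along these sample sizes. ∎

## C Proofs for Thurstone Noise

### C.1 Proof of Theorem 3.2

Put $\tau_*=(1-1/s)/2$ and $\rho=\rho_{\tau_*}$. The tilted noise is $N(0,s)$, so
$$K(\tau_*)=\tfrac12(s-1-\log s)=\varepsilon,\qquad J=\sqrt s\,(1+2\tau_*s)=s^{3/2}.$$
Lemma B.2 applies with $\bar p=\min\{2,s/(s-1)\}$. Its remainder is $o_P(n^{-\min\{1/2,1/s\}})$, which is negligible in all three cases. It remains to find the limit of $S_n(\tau_*)$.

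*(a)* For $s<2$, we have $\mathbb E\rho(\xi)^2=(s/(2-s))^{3/2}$. Dividing by $J^2=s^3$ gives the stated variance.

*(b)* For $s=2$, truncate at $h=\sqrt{2\log n}$. With high probability this changes no observation. The truncated second moment is
$$\mathbb E[\rho(\xi)^2;|\xi|\le h]=\sqrt{\frac2\pi}\,\frac{h^3}3=\frac{4}{3\sqrt\pi}(\log n)^{3/2}.$$
Each truncated summand has norm at most $2h\sqrt n=o(\sqrt{nh^3})$, so Lindeberg's condition holds. Dividing by $J^2=8$ gives the stated variance.

*(c)* For $s>2$, put $a=1-1/s\in(1/2,1)$. We follow LePage et al. (1981), using the representation (A.3). Mills' ratio gives
$$\rho(y(v))\sim\sqrt2\,\pi^{-a/2}\,v^{-a}\big(\log(1/v)\big)^{1/(2s)}\qquad(v\downarrow0).\tag{C.1}$$
Put $b_n=\rho(y(1/n))$. For each $j$, we have $\rho(y(\Gamma_j/\Gamma_{n+1}))/b_n\to\Gamma_j^{-a}$ almost surely.

The part of $nS_n(\tau_*)/b_n$ coming from observations with $|\xi_i|\le y(A/n)$ has mean zero. By Karamata's theorem, its second moment is at most
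$$\frac{4n}{b_n^2}\int_{A/n}^1\rho(y(v))^2\,dv\ \longrightarrow\ \frac{4A^{1-2a}}{2a-1}.$$
This tends to zero as $A\to\infty$. Hence $nS_n(\tau_*)/b_n\Rightarrow\sum_j\Gamma_j^{-a}W_j$, and (C.1) gives the constant $c_s$. The limit is nonzero by Appendix A. ∎

### C.2 Proof of Proposition 3.3

Let $P_0$ be the Thurstone law, so that $u(P_0)=0$. Put $h=y(1/n)$ and
$$\zeta(x)=\operatorname{sign}(x)\mathbf 1\{|x|>h\}-(\beta_1x+\beta_3x^3)\mathbf 1\{|x|\le1\}.$$
Choose $\beta_1,\beta_3$ so that $\mathbb E[\xi\zeta(\xi)]=\mathbb E[\xi^3\zeta(\xi)]=0$. This linear system has a fixed invertible Gram matrix, so $\beta_1,\beta_3=O(h^3/n)$.

Define $dP_1/dP_0=1+(e_1^\top X)\zeta(\xi)/8$, where $e_1$ is the first coordinate vector. For large $n$, we have $P_1\in\mathcal P$ and $\chi^2(P_1\|P_0)\le1/(8n)$. The $n$-sample laws are thus within $1/2$ in total variation.

Since $\zeta$ is odd, $|\xi|$ has the same law under $P_0$ and $P_1$. So under $P_1$, the worst case at $u=0$ is still the tilt by $e^{\tau_*\xi^2}$. Put
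$$G=\frac{\mathbb E_{P_1}[\rho(\xi)X]}{\sqrt s}=\frac{\mathbb E_{P_0}[\rho(\xi)\zeta(\xi)]}{8\sqrt s}\,\Sigma e_1 .$$
We have $\mathbb E_{P_0}[\rho\zeta]\ge b_n/n-O(h^3/n)$. Hence $\|G\|\ge cb_n/n$, while $G\to0$.

The population robust risk under $P_1$ satisfies
$$\mathcal L(0)-2G^\top u\ \le\ \mathcal L(u)\ \le\ \frac{\varepsilon+\log\mathbb E_{P_1}e^{\tau_*(\xi-X^\top u)^2}}{\tau_*}.$$
At zero, the right side equals $\mathcal L(0)$ and has gradient $-2G$. Its Hessian is bounded on the unit ball, uniformly in $n$. Therefore $\min\mathcal L\le\mathcal L(0)-c\|G\|^2$, and the left inequality gives $\|u(P_1)\|\ge c\|G\|/2$. Le Cam's two-point bound and (C.1) finish the proof. ∎

## D Proofs for Bradley–Terry Noise

### D.1 An expansion of the robust loss

Let $1\le k\le n$ satisfy $H=\log(n/k)\to\infty$. For $r\in\mathbb R^n$, define
$$t_i=|r_i|-H,\qquad A_\beta(r)=\frac1k\sum_ie^{\beta t_i},\qquad p_i=\frac{e^{2t_i}}{kA_2(r)},$$
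$$\Psi(r)=c_H+P_nr^2+\varepsilon\log A_2(r),\qquad c_H=\varepsilon\big(H+\log(H/\varepsilon)+1\big).$$

**Lemma D.1.** *Fix $C$. The following statements hold uniformly over vectors $r$ satisfying*
$$P_ne^{3|r|/4}\le C,\qquad A_{3/2}+A_{5/2}\le C,\qquad A_2\ge1/C.\tag{D.1}$$

*(i) There is $m=(1+o(1))\varepsilon/H$ such that the weights $q_i=(1-m)/n+mp_i$ belong to $\mathcal Q_n$ and satisfy $\sum_iq_ir_i^2\ge\Psi(r)-o(1)$.*

*(ii) If also $\max_it_i\le H/10$, then $R(r)\le\Psi(r)+o(1)$.*

*Proof of (i).* By (D.1), both $\log A_2$ and $\bar t=\sum_ip_it_i$ are bounded. Put
$$b=\log(\varepsilon/H)+2\bar t-\log A_2-1=O(\log H),\qquad m=\frac{\varepsilon}{H+b+H^{-1/2}} .$$
For $0<a\le1$ and $x>0$,
$$(a+x)\log(a+x)-a\log a-x\log x=a\log(1+x/a)+x\log(1+a/x)\le6x^{3/4}.$$
Here we used $\log(1+y)\le y^\gamma/\gamma$, with $\gamma=3/4$ and with $\gamma=1/4$.

Apply this with $a=1-m$ and $x_i=nmp_i=me^{H+2t_i}/A_2$. Since $k/n=e^{-H}$, we have $P_nx^{3/4}=O(e^{-H/4})$. Therefore
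$$\sum_iq_i\log(nq_i)\le-m+m^2+m\big(\log m+H+2\bar t-\log A_2\big)+O(e^{-H/4})=m\Big(H+b+O\Big(\frac{\log H}H\Big)\Big).$$
For large $H$ this is at most $\varepsilon$, so $q\in\mathcal Q_n$.

Finally, $r_i^2\ge H^2+2Ht_i$. Hence
$$\sum_iq_ir_i^2\ge(1-m)P_nr^2+m(H^2+2H\bar t)=P_nr^2+\varepsilon(H-b+2\bar t)+o(1)=\Psi(r)+o(1).$$

*Proof of (ii).* Put $\ell=\log(HA_2/\varepsilon)$ and $\lambda=H+\ell$. For large $H$, we have $0<\ell=O(\log H)$. By (A.1) and $\log x\le x-1$,
$$R(r)\le\lambda\varepsilon+P_n\big[\lambda(e^{r^2/\lambda}-1)\big].$$

If $|r_i|\le0.7H$, then $\lambda(e^{r_i^2/\lambda}-1)\le r_i^2+r_i^4e^{0.7|r_i|}/\lambda$. By (D.1), these indices contribute at most $P_nr^2+O(1/H)$.

The other indices have $t_i\in[-0.3H,0.1H]$. For them, write
$$\frac{r_i^2}\lambda=\frac{H^2}\lambda+\gamma_it_i,\qquad\gamma_i=\frac{2H+t_i}\lambda\in[1.6,2.1],\qquad|\gamma_i-2|\le\frac{|t_i|+2\ell}H .$$
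The mean value theorem gives
$$|e^{\gamma_it_i}-e^{2t_i}|\le O\Big(\frac{\log H}H\Big)\big(e^{3t_i/2}+e^{5t_i/2}\big).$$
Also $H^2/\lambda=H-\ell+o(1)$. These indices therefore contribute at most
$$\lambda e^{-\ell+o(1)}\big(A_2+o(1)\big)=\varepsilon+o(1).$$
In total, $R(r)\le\varepsilon(H+\ell+1)+P_nr^2+o(1)=\Psi(r)+o(1)$. ∎

### D.2 Proof of Theorem 4.1

Take $k=1$ and use (A.3). For logistic noise, $y(v)=\log(2/v-1)$. Fix $u$, and put $r_j=y(\Gamma_j/\Gamma_{n+1})-W_j^\top u$. Then
$$e^{t_j}\le\frac{2e^{2\|u\|}\Gamma_{n+1}}{n\Gamma_j},\qquad e^{t_j}\to\frac{2e^{-W_j^\top u}}{\Gamma_j}\quad\text{almost surely for each }j.$$
By dominated convergence, for every $\beta>1$,
$$A_\beta\to2^\beta\sum_j\Gamma_j^{-\beta}e^{-\beta W_j^\top u}\in(0,\infty).$$
Moreover $\max_jt_j=O_P(1)$, $P_ne^{3|r|/4}=O_P(1)$, and $P_nr^2\to\pi^2/3+\|u\|_\Sigma^2$ in probability.

Lemma D.1 now shows that $\mathcal L_n(u)-c_H-\pi^2/3-\varepsilon\log4$ converges in probability to the objective in the theorem. That objective is finite and strongly convex.

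Every subsequence has a further subsequence along which this convergence holds almost surely on a countable dense set. By convexity, it is then locally uniform (Rockafellar, 1970, Theorem 10.8), so all minimizers converge to $U$.

The gradient of the limit at zero is a nonzero multiple of $\sum_j\Gamma_j^{-2}W_j$. This vector is almost surely nonzero by Appendix A, so $U\neq0$. ∎

### D.3 Solving the auxiliary problem

Take $k=d$, so that $H=\log(n/d)$. Let $g\in\mathbb R^n$ and $h\in\mathbb R^d$ be independent standard Gaussian vectors, independent of the noise vector $\xi$. For $\alpha\ge0$, define
$$\phi_\alpha=\min_{\|z\|\le\alpha\|h\|}\sqrt{R(\xi+\alpha g-z)} .$$

**Lemma D.2.** *For each fixed $\alpha>0$,*
$$\phi_\alpha^2=c_H+\frac{\pi^2}3+\varepsilon\log(4\pi)+f(\alpha)+o_P(1),\qquad f(\alpha)=(1+\varepsilon)\alpha^2-\varepsilon\log\alpha^2 .$$

*Proof.* **Part I: The extreme residuals.** Put $y_i=\xi_i+\alpha g_i$, $v_i=|y_i|-H$ and $\nu=2e^{\alpha^2/2}$. The density of $|y_i|$ at $x\ge0$ is
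$$2e^{-x}\,\mathbb E\big[e^{\alpha g_1}(1+e^{\alpha g_1-x})^{-2}\big].$$
This is at most $\nu e^{-x}$, and it is asymptotic to $\nu e^{-x}$ as $x\to\infty$. Consequently, whenever $\int|G(v)|e^{-v}dv<\infty$,
$$\frac1d\sum_iG(v_i)\to\nu\int_{\mathbb R}G(v)e^{-v}\,dv\quad\text{in probability}.\tag{D.2}$$
Indeed, for bounded compactly supported $G$, the mean converges and the variance is $O(1/d)$. The density bound extends this to all such $G$ by $L^1$ approximation.

**Part II: A candidate solution.** Fix $b>0$, and define $c>0$ by $\nu\sqrt{\pi c}=b^2$. Let $D(v)>0$ be the solution of
$$D=c\,e^{2(v-D)},\qquad\text{that is,}\qquad v=D+\tfrac12\log(D/c).$$
Then $e^{-v}=\sqrt{c/D}\,e^{-D}$. By Fubini's theorem, for $\gamma>1/2$,
$$\int D(v)^\gamma e^{-v}\,dv=\gamma\sqrt c\int_0^\infty x^{\gamma-3/2}e^{-x}\,dx<\infty .\tag{D.3}$$
For both $\gamma=1$ and $\gamma=2$, the value is $\sqrt{\pi c}$.

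Set $z_i=\operatorname{sign}(y_i)D(v_i)\mathbf 1\{|y_i|>1\}$ and $r=y-z$. The function $v-D(v)$ is increasing, and for large $H$ it is at least $-H$ at $v=1-H$. So if $|y_i|>1$, then $r_i$ has the sign of $y_i$, and
$$t_i=v_i-D(v_i),\qquad ce^{2t_i}=|z_i| .$$
The indices with $|y_i|\le1$ contribute $O(e^{(1-\beta)H})$ to $A_\beta$, and the same order to $d^{-1}\sum_iD(v_i)^{\beta/2}$. They are negligible for $\beta>1$.

Hence (D.2) and (D.3) give, in probability,
$$\frac{\|z\|^2}d\to b^2,\qquad A_2(r)\to\frac{b^2}c=\frac{4\pi e^{\alpha^2}}{b^2},\qquad P_nr^2\to\frac{\pi^2}3+\alpha^2 .\tag{D.4}$$
The last limit uses $\|z\|^2/n\to0$. The sums $A_{3/2}$ and $A_{5/2}$ also have finite limits, and $|r_i|\le|y_i|$. So (D.1) holds with high probability for some $C$. When $b=\alpha$, (D.4) shows that $\Psi(r)$ equals the expression claimed in the lemma.

**Part III: The upper bound.** Take $b<\alpha$, and let $\tilde r$ be $r$ clipped coordinatewise to $[-1.1H,1.1H]$. Then
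$$\|r-\tilde r\|^2\le d\,e^{-H/5}A_2(r)=o_P(d),\qquad|A_2(\tilde r)-A_2(r)|\le e^{-H/20}A_{5/2}(r)=o_P(1).$$
Since $\|h\|^2/d\to1$, we have $\|y-\tilde r\|\le\alpha\|h\|$ with high probability. Lemma D.1(ii) gives
$$\phi_\alpha^2\le R(\tilde r)\le\Psi(r)+o_P(1).$$
Now use (D.4) and let $b\uparrow\alpha$.

**Part IV: The lower bound.** Take $b=\alpha$, and let $q$ be the weights of Lemma D.1(i) for $r$. For any $z'$ with $\|z'\|\le\alpha\|h\|$, put $\Delta=z-z'$. Uniformly in $z'$,
$$\|\Delta\|=O_P(\sqrt d),\qquad z^\top\Delta\ge\|z\|\big(\|z\|-\alpha\|h\|\big)=o_P(d).$$
Since $y-z'=r+\Delta$,
$$R(y-z')\ge\sum_iq_ir_i^2+2(1-m)P_n(r\Delta)+2m\sum_ip_ir_i\Delta_i .$$
The first term is at least $\Psi(r)-o_P(1)$. The second is $O_P(\sqrt{d/n})$ by Cauchy–Schwarz.

For the third term, define $\zeta_i=ce^{2t_i}r_i-Hz_i$. If $|y_i|>1$, then $\zeta_i=z_it_i$. Otherwise $|\zeta_i|\le ce^{2-2H}$. Because $D^2\log^2(D/c)=O(D+D^3)$, (D.2) and (D.3) give $\|\zeta\|^2=O_P(d)$. The third term therefore satisfies
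$$\frac{2m}{c\,dA_2}\big(Hz^\top\Delta+\zeta^\top\Delta\big)\ge-o_P(1),$$
since $m=O(1/H)$. Hence $\phi_\alpha^2\ge\Psi(r)-o_P(1)$. ∎

### D.4 Proof of Theorem 4.2

Replacing $u$ by $\Sigma^{1/2}u$, we may assume $\Sigma=I$. Let $\mathcal K$ be the dual unit ball of the norm $\sqrt R$, and let $\mathbf G$ have rows $-X_i^\top$. Then
$$\sqrt{\mathcal L_n(u)}=\max_{w\in\mathcal K}\big\{w^\top\mathbf Gu+w^\top\xi\big\}.$$
We apply Lemma A.3 conditionally on $\xi$, with deterministic thresholds, and then average over $\xi$.

On the sphere $\|u\|=\alpha$, the auxiliary objective is minimized by $u=-\alpha h/\|h\|$, simultaneously for all $w$. By the minimax theorem, its value is
$$\max_{w\in\mathcal K}\big\{w^\top(\xi+\alpha g)-\alpha\|h\|\|w\|\big\}=\phi_\alpha .$$
This formula also shows that $\phi_\alpha$ is convex in $\alpha$.

The function $f$ has a unique minimizer, $\alpha_*=\sqrt{\varepsilon/(1+\varepsilon)}$. Fix $0<\alpha_-<\alpha_*<\alpha_+$, and put $c_n=c_H+\pi^2/3+\varepsilon\log(4\pi)$. By Lemma D.2, $\phi_{\alpha_-}>\phi_{\alpha_*}$ with high probability. On that event, convexity gives $\min_{\alpha\le\alpha_-}\phi_\alpha=\phi_{\alpha_-}$.

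Lemmas A.3 and D.2 now yield
$$\begin{aligned}
\min_{\|u\|\le\alpha_*}\mathcal L_n(u)&\le c_n+f(\alpha_*)+o_P(1),\\
\min_{\|u\|\le\alpha_-}\mathcal L_n(u)&\ge c_n+f(\alpha_-)-o_P(1),\\
\min_{\|u\|=\alpha_+}\mathcal L_n(u)&\ge c_n+f(\alpha_+)-o_P(1).
\end{aligned}$$
The first two lines exclude minimizers with $\|u\|\le\alpha_-$. The first and third lines, together with the convexity of $\mathcal L_n$, exclude minimizers with $\|u\|\ge\alpha_+$. Since $\alpha_\pm$ were arbitrary, $\|\hat u\|\to\alpha_*$ in probability. ∎

## E Proof of Proposition 4.3

Choose $M$ with $\Pr(|\xi|>M-2)<1/(1+\varepsilon)$. With high probability, for all $\|u\|\le1$, the set $\{i:|r_i|>M\}$ is nonempty and has fewer than $n/(1+\varepsilon)$ elements.

By Cauchy–Schwarz, every $q$ in the $\chi^2$ ball has at least $n/(1+\varepsilon)$ nonzero entries. So no feasible $q$ is supported on that set. The Karush–Kuhn–Tucker conditions then show that a maximizer has the form $q_i\propto w_\kappa(r_i)$, where
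$$w_\kappa(x)=\frac{(x^2-\kappa)_+}{1+|\kappa|},\qquad\kappa\le M^2 .$$

Put $M'=\sqrt{2M^2+1}$. The function $xw_\kappa(x)$ is nondecreasing, and its slope is at least one on $|x|\ge M'$. Hence
$$-P_n\big[w_\kappa(r)\,rX^\top u\big]\ge P_n\big[(X^\top u)^2\mathbf 1\{|\xi|\ge M'+2\}\big]-\|u\|\sup_\kappa\big\|P_n[w_\kappa(\xi)\xi X]\big\| .$$
With high probability, the first term on the right is at least $c\|u\|^2$ for all $u$. The supremum is at most
$$\sum_{j\in\{1,3\}}\ \sup_\kappa\big\|P_n[\xi^jX\mathbf 1\{\xi^2>\kappa\}]\big\| .$$
Given the $|\xi_i|$, sorted in decreasing order, these are maximal partial sums of independent mean-zero vectors. By Doob's inequality and $\mathbb E\xi^6<\infty$, they are $O_P(n^{-1/2})$.

Thus (A.2) holds at radius $A/\sqrt n$, with probability arbitrarily close to one when $A$ and $n$ are large. ∎
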